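# Sibling-Free B⁺-trees: The Height Cost of Repairing Only the Search Path

Claude

*Autonomous unpublished manuscript*

## Abstract

A B⁺-tree repairs an overflow on the search path, but repairs an underflow with help from a neighboring node. The recent PaB-tree keeps siblings out of its recursive repairs, yet still reaches neighbors in a second, reinsertion pass. We ask how shallow a tree can be if it never modifies a node off the search path. We call such a scheme *sibling-free*. It may rebuild the path arbitrarily and keep entries at different depths, but every non-root node must have between $a$ and $b$ children.

We show that the worst-case height, over rational keys and against an adversary that sees the tree, is governed by the ratio $c=b/a$ rather than by the fan-out. For $c\ge3$, the optimal height over sequences with $m\ge a$ insertions and any number of deletions is $\Theta(1+\log_c(m/a))$. If the tree never holds more than $n$ entries, with $n$ large and known in advance, and $c\ge2$ is a power of two, the optimal height is $\Theta(\kappa(n/a)^{1/\kappa})$, where $\kappa=2+\log_2c$. For node sizes from $B$ to $4B$, these bounds are $\Theta(\log(m/B))$ and $\Theta((n/B)^{1/4})$. For all $a$ and $b$, no sibling-free scheme guarantees height sublinear in its current size.

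## 1 Introduction

B⁺-trees [1] owe their I/O efficiency to two properties: every node is a constant fraction full, and the height is $O(\log_Bn)$. Insertions maintain both by splitting nodes on the search path. Deletions maintain them by borrowing from or merging with a sibling, which the search did not visit.

**Repairs Without Siblings.** In a parallel tree, that sibling may belong to another task. Men, Gu, Sun, and Xu [11] therefore build the PaB-tree on the principle that repairs go to the parent and never to a sibling. Their batch deletion removes an underflowing node, sets its surviving children aside, and later reinserts them from the root. The recursion never moves sideways. However, the reinserted children land in a neighboring node, which need not contain any deleted key. The access to the neighbor has been postponed to a safe moment.

One known way to avoid the access entirely is to remove a node only when it becomes empty. Sen and Tarjan [12] prove that the height is then $O(\log_Bm)$ after $m$ insertions. Their trees give up the occupancy guarantee, and their bound grows with the length of the history.

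**Challenges in Ruling Out Better Designs.** Other designs are possible. For example, an underflowing node can be dissolved, and its children adopted by its parent. This keeps nodes well filled and only gives up the uniform depth of the leaves. More generally, an update can take the whole search path apart and assemble any tree from the subtrees hanging off it. A lower bound must cover all such schemes, whatever balance information they keep.

This leads to our question: *If nodes must stay well filled and an update may modify only its search path, how small can the height be?*

**Approach Overview.** Our adversaries use two observations. A subtree that receives no updates cannot be changed. Also, $a-1$ entries left between two such subtrees are too few to form a node, so they occupy $a-1$ child slots. This reduces the useful fan-out from $b$ to about $c=b/a$.

To force polynomial height, we arrange subtrees of about $\log c$ different sizes like the marks on a ruler. A node built from them has one dominant child, so it gains a level while gaining few entries. The matching algorithm groups subtrees of comparable weight whenever possible, and never pushes a heavy subtree down.

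**Results Summary.** The table gives the optimal worst-case height of a sibling-free scheme that starts empty. The constants in the $\Theta$-bounds are absolute.

| Bound in terms of | Optimal height | Conditions | Theorems |
|---|---|---|---|
| number of insertions $m$ | $\Theta(1+\log_c(m/a))$ | $c\ge3$; $m\ge a$ | 3.1, 3.2 |
| capacity $n$, known in advance | $\Theta(\kappa(n/a)^{1/\kappa})$ with $\kappa=2+\log c$ | $c\in\{2,4,8,\dots\}$ or $a=b=2$; $n\ge68^\kappa a$ | 4.2, 5.3 |
| current size | no sublinear bound exists | all $2\le a\le b$ | 5.4 |

For $(a,b)=(B,4B)$, deletions alone drive *any* tree on $n$ entries to height $\Omega(\log(n/B))$. This is the height of a binary tree with blocked leaves, so the I/O advantage is lost. The PaB-tree therefore needs its reinsertion pass, or some other off-path repair. For leaf-oriented binary trees, the second row gives $\Theta(\sqrt n)$.

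For other ratios $c>2$ we leave a gap in the second row. Our lower bound has exponent $1/(2+\lceil\log c\rceil)$, and our upper bound has exponent $1/(2+\lfloor\log c\rfloor)$. In particular, the half-open range $[B,4B)$ used in the algorithms of [11] has an exponent between $1/4$ and $1/3$.

## 2 Preliminaries

This section defines the model and states two facts used in all our lower bounds. We fix integers $2\le a\le b$ and let $c=b/a$. Logarithms without a base are binary.

**Trees.** A *tree* stores a finite set of rational keys, called *entries*, in sorted order at its external vertices. Its internal vertices are *nodes*. Every non-root node has between $a$ and $b$ children, and the root has at most $b$. Entries may lie at different depths, and a node may have both entries and nodes as children. A B⁺-tree is the special case in which all entries have the same depth.

An *item* is an entry or a non-root node. We identify an item with the interval of entries below it, and call their number its *weight*. Two items are nested or disjoint. An entry has height 0, and a node is one higher than its highest child.

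**Computational Model.** The search for a key $x$ ends at the largest entry that is at most $x$, or at the smallest entry if there is none. Inserting or deleting $x$ *opens* the root and all ancestors of that entry. A batch of insertions or a batch of deletions opens the union of these paths.

A node *survives* an update if it appears in the new tree with the same children. Each unopened node that does not survive counts as one *off-path change*. An update scheme is ***sibling-free*** if it makes no off-path changes.

Our algorithms are deterministic and do not even read unopened nodes. We describe them for single updates, since a batch can be applied one key at a time.

Our lower bounds hold in a more generous model. The scheme may read the whole tree and use unlimited time and memory, and an update of $x$ also opens the ancestors of the predecessor and the successor of $x$. The adversary sees the tree after each update. Against a deterministic scheme, it therefore yields a fixed update sequence.

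**Guards and Gaps.** The first fact follows directly from the definitions, also in the generous model.

**Fact 2.1.** *Let $p<q$ be entries. An update of a key strictly between $p$ and $q$ opens no node inside an item that is disjoint from $[p,q]$.*

Let $g=\max(a-1,2)$, so $g\le a$. A *gap* is a block of $g$ consecutive entries. To *trim* a longer block is to delete entries other than its first and last until $g$ remain. By Fact 2.1, trimming opens no node inside an item disjoint from the block.

**Fact 2.2.** *Every partition of a gap into items has at least $a-1$ parts.*

This is trivial for $a=2$. For $a\ge3$, a gap has $a-1$ entries and is too small to contain a node.

## 3 Height in Terms of the Number of Insertions

### 3.1 A Deletion-Only Adversary

The adversary maintains an *$(M,s)$-arrangement*. This is a partition of the entries, in order, as
$$G_0\,X_1\,G_1\cdots X_M\,G_M,$$
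where each *piece* $X_i$ is an item of height at least $s$, and each block $G_i$ has at least $g$ entries. In each round, it trims the blocks to gaps. The scheme must then keep many nodes above the pieces, and the adversary takes some of them as its next pieces.

**Theoretical Analysis.** We state the bound for arbitrary schemes, so that it also counts the off-path changes needed to stay shallow.

**Theorem 3.1.** *Consider any scheme, in any state with $n\ge3a$ entries. Using only deletions, an adversary that sees the tree can force*
$$(z+2)\,(12c)^H\ \ge\ \frac{2n}{3a},$$
*where $H$ is the largest height and $z$ is the number of off-path changes during the attack. In particular, a sibling-free scheme reaches height at least $\log_{12c}(n/(3a))$.*

For example, a B⁺-tree with node sizes from $B$ to $4B$ has $H\le1+\log_Bn$. It can thus be forced to make at least $n^{1-\log_B48}/(72B)-2$ off-path changes, whatever its deletion algorithm.

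*Proof.* Let $z$ and $H$ refer to the attack so far. We maintain an $(M,s)$-arrangement with $s\le H$ and
$$(M+z+2)(12c)^s\ \ge\ 2n/(3a). \tag{1}$$
Initially, $s=0$ and the pieces are $M=\lfloor(n+1)/(g+1)\rfloor-1$ single entries. Then (1) holds because $g+1\le3a/2$. We stop when $M=0$, at which point (1) gives the theorem.

A round first trims all blocks. This opens no node inside a piece. If such a node nevertheless fails to survive, we merge the entries of that piece with its two adjacent blocks and continue trimming. Each lost piece accounts for its own off-path change, so $M+z$ does not decrease.

Suppose that $M\ge1$ after trimming. Let $U$ be the set of proper ancestors of pieces, and let $v\in U$ have $d_v$ children in $U$. Consider two pieces that are successive among the piece children of $v$. Either a child in $U$ lies between them, or the children between them partition a gap. If $e$ pairs are of the second kind, Fact 2.2 gives $ea+1\le b$, so $e<c$. Hence $v$ has at most $1+c+d_v$ piece children. Summing over $U$ gives
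$$M\le(c+2)|U|\le3c|U|.$$

The *level* of $v\in U$ is its largest distance to a piece below it. Some level $j\ge1$ contains $N\ge|U|/2^j$ nodes. These nodes are disjoint, so $N\le M$, and each has height at least $s+j$.

Number them from left to right. The new pieces are the even-numbered nodes other than the last node. There are $M'=\lfloor(N-1)/2\rfloor<M$ of them. Each has a skipped node of weight at least $a\ge g$ on both sides, so we have an $(M',s+j)$-arrangement. Finally,
$$M'+2\ \ge\ \frac N2+1\ \ge\ \frac{M}{6c\,2^j}+1\ \ge\ \frac{M+2}{(12c)^j},$$
which preserves (1). Since $M$ decreases in every round, the attack ends. ∎

### 3.2 Dissolving Nodes into Their Parents

Assume $c\ge3$, and let $d=\lfloor c\rfloor$. We maintain a *virtual tree* by the rule analyzed by Sen and Tarjan [12]. Its level-1 vertices hold at most $2a-1$ entries, and its higher vertices have at most $d$ children. An overflowing vertex is split evenly, and splitting the root creates a new root. An empty vertex is removed. An empty tree restarts with one level-1 vertex.

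The real tree is derived bottom-up. Every virtual vertex has a *list* of items. At level 1, this is its list of entries. At higher levels, it is the concatenation of what the children pass up. A non-root vertex whose list has fewer than $a$ items is *dissolved*, and passes the list to its parent. Every other vertex becomes a real node with its list as children, and passes up that one node.

Each real node also stores the fragment of the virtual tree between itself and its children. It suffices to store its own level and, with each separator, the level at which the two adjacent children meet.

**Theoretical Analysis.** The virtual fan-out is only $d$, but by Theorem 3.1 this loses at most a constant factor.

**Theorem 3.2.** *For $c\ge3$, this scheme is sibling-free. Starting from the empty tree, after $m\ge a$ insertions and any deletions, its height is at most $2+\log_\delta(m/a)$, where $\delta=\lceil d/2\rceil$.*

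*Proof.* A vertex passes up at most $a-1$ items. A list therefore has at most $\max(2a-1,\,d(a-1))\le b$ items, and the real tree is valid.

An update changes only the virtual ancestors of the entry where the search ends. These vertices, and the lists that their children pass up, are recorded in opened nodes. The real nodes inside any other virtual subtree depend only on that subtree, so they survive.

A level-1 vertex is created with at most $a$ entries and splits at $2a$, so level 1 sees at most $m/a$ splits. A higher vertex is created with at most $\lceil(d+1)/2\rceil$ children. It splits only after at least $\delta$ splits among its children. Hence level $j$ sees at most $m/(a\delta^{j-1})$ splits. Level $j+1$ exists only after a split at level $j$, which bounds the virtual height. The real height is no larger. ∎

For $c\ge3$ we have $12c\le c^4$ and $\delta^3\ge c$. Applying Theorem 3.1 after $m$ insertions now gives the first row of the table.

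## 4 An Algorithm for Bounded Capacity

We next allow any number of updates, but assume that the tree never holds more than $n\ge a$ entries. In this section we assume $b\ge2a-2$ and set
$$k=1+\lfloor\log c\rfloor,\qquad\kappa=k+1,\qquad\rho=(n/a)^{1/\kappa}.$$
Thus $2^{k-1}a\le b$.

### 4.1 Structure and Primitives

**Weight Classes.** Every child pointer is stored with the weight of the child. An item has *class* 1 if its weight is less than $a\rho$. For $2\le j\le k$, it has class $j$ if its weight lies in $[a\rho^{j-1},a\rho^j)$. These items are *light*. Items of weight at least $a\rho^k$ are *heavy*, so at most $\rho$ heavy items are pairwise disjoint.

A *run* is a sequence of consecutive light items. A run is *good* if it has between $a$ and $b$ items, and its highest class either is 1 or occurs at least twice.

**Fact 4.1.** *For $1\le j\le k$, a run of $2^{j-1}a$ items of class at most $j$ contains a good run.*

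For $j=1$, the run itself is good. For $j>1$, either class $j$ occurs twice and the run is good, or one of its halves avoids class $j$ and induction applies.

**The Pack Primitive.** To *pack* a run, we repeatedly find a good run inside it and replace that run by a new node with those children. The new node may be light or heavy. A heavy node whose children are all light is a *core*. When packing stops, the sequence consists of cores and maximal runs. By Fact 4.1, each of these runs has at most $b-1$ items. Light nodes and cores are created only by packing.

**The Skeleton.** The root and the heavy nodes other than cores are *upper nodes*. A *bracketing* of a sequence of items is an ordered full binary tree whose leaves partition the sequence, each leaf being one heavy item or one run. Each upper node stores a bracketing of its children. Substituting these bracketings into one another gives the *skeleton*, a binary tree whose leaves are cores and runs. We maintain one invariant:

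> *Every core has depth at most $2\rho$ in the skeleton.*

### 4.2 Insertion and Deletion

Both updates use Algorithm 1. An empty tree is treated as one empty run.

**Algorithm 1: Update**

1. **Open.** Discard the opened nodes, and combine the bracketings of the opened upper nodes into one bracketing $\beta$. An opened core becomes a run, and an opened light node is replaced by its children within its run. The entry where the search ends now lies in a run. Apply the update to that run.
2. **Join runs.** While two consecutive leaves of $\beta$ are runs, move the items of one into the other and remove the emptied leaf. Also remove any other empty run, and join again if needed. Removing a leaf splices out its parent.
3. **Pack.** Pack every run. Replace its leaf by any bracketing whose leaves are the resulting cores and maximal runs.
4. **Close.** Process $\beta$ bottom-up, passing up lists of items with their bracketings. A leaf passes up its items. At an internal vertex, let $\ell$ be the total length of the two lists received.
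   - (a) If $\ell<a$, pass up their concatenation.
   - (b) If $a\le\ell\le b$, make an upper node from their concatenation, and pass up that node.
   - (c) If $\ell>b$, one child is a run $R$. Let $Y$ be the item of the other list that is adjacent to $R$. Make an upper node from $Y$ and $R$, put it in place of $Y$, and pass up that other list. The current vertex is spliced out.

   The last list becomes the children of the root.

**Theoretical Analysis.** The key point is that a core is created at small skeleton depth and never sinks.

**Theorem 4.2.** *Let $b\ge2a-2$, $n\ge a$, and $\kappa=2+\lfloor\log c\rfloor$. Algorithm 1, given $n$, is sibling-free. If the tree starts empty and never holds more than $n$ entries, its height is always at most $(\kappa+2)(n/a)^{1/\kappa}+1$.*

*Proof.* The algorithm reads and discards only opened nodes. We first check that step 4 is well defined.

After step 3, no two runs are adjacent, and each has at most $b-1$ items. Every internal vertex of $\beta$ therefore has a heavy leaf below it, and its list contains a heavy item. So the nodes made in case (b) are indeed upper nodes.

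By induction, every vertex other than a run passes up at most $a-1$ items. Since $2a-2\le b$, in case (c) one child must be a run $R$. The other child is not a run, so $|R|\ge b+1-(a-1)\ge a$. The item $Y$ contains the leaf adjacent to $R$, so it is heavy. The new node is thus an upper node with between $a+1$ and $b$ children, and the list passed up still has at most $a-1$ items.

Next, we check the invariant. Steps 1–3 do not increase the skeleton depth of any unopened core. After step 3, $\beta$ has at most $\rho$ heavy leaves and no two adjacent runs. It therefore has at most $2\rho+1$ leaves, and each new core has depth at most $2\rho$. Cases (a) and (b) do not change the skeleton. In case (c), $Y$ keeps its depth and the other items of its list move up by one. Only the run $R$ can move down.

Finally, consider a path from the root to an entry. It consists of upper nodes, then at most one core, then light items. Each non-root upper node has a core below it, and its bracketing has at least two leaves. Applying the invariant to a core below the lowest such node shows that the path has at most $2\rho+1$ upper nodes, including the root.

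The children of a light node form a good run. Hence a light parent outweighs a child of class $j\ge2$ by at least $a\rho^{j-1}$, and the path has fewer than $\rho$ items of class $j$. A light parent outweighs a child of class 1 by at least $a-1$. So the path has fewer than $1+(a\rho-1)/(a-1)\le2\rho$ items of class 1. In total it has fewer than $\kappa\rho$ light items, one of which is the entry. The height is at most
$$(2\rho+1)+1+(\kappa\rho-1)=(\kappa+2)\rho+1.\qquad∎$$

## 5 Forcing Polynomial Height

In this section, $2\le a\le b$ are arbitrary and the scheme is sibling-free. We now round up, setting
$$k=1+\lceil\log c\rceil,\qquad\kappa=k+1.$$
Thus $2^{k-1}a\ge b$.

### 5.1 Rulers and Budgets

**Rulers.** A *0-ruler* is a gap. For $i\ge1$, an *$i$-ruler* consists of an $(i-1)$-ruler, an item called a *piece of type $i$*, and another $(i-1)$-ruler, consecutively in this order. It has $2^i$ gaps and $2^i-1$ pieces. For example, the types in a 3-ruler read $1,2,1,3,1,2,1$.

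**Budgets.** Fix integer target heights $1\le h_1\le\dots\le h_k$. For $s\ge0$ and $1\le i\le k$, define
$$r_0(s)=g,\qquad w_i(s)=1+2\sum_{s'=0}^{s-1}r_{i-1}(s'),\qquad r_i(s)=2r_{i-1}(s)+w_i(\min(s,h_i)).$$
Both $w_i(s)$ and $r_i(s)$ are nondecreasing in $i$ and in $s$. They will bound the weights of pieces and rulers, respectively. An *$(i,s)$-item* is an item of height at least $s$ and weight at most $w_i(s)$. For $j\le i$, every $(j,s)$-item is also an $(i,s)$-item.

### 5.2 The Force Procedure

The procedure $\text{Force}(t,u,v)$ takes consecutive entries $u<v$ and a nondecreasing vector $t=(t_1,\dots,t_k)$ with $0\le t_i\le h_i$. It updates only keys in $(u,v)$. It returns some $i$ and an $(i,t_i)$-item inside $(u,v)$, and the scheme's behavior decides which $i$. When $t_1\ge1$, the recursive calls use the vectors
$$t^{(i)}_j=\begin{cases}\min(t_j,\,t_i-1)&j\le i,\\ t_j&j>i.\end{cases}$$
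Each $t^{(i)}$ is nondecreasing and has a smaller sum than $t$.

The procedure builds a $k$-ruler on an interval $[p,q]$ and looks for a node inside it that properly contains a piece. The scheme can avoid such a node by attaching the ruler to its surroundings. We track this with two *walls*. The left wall is an item that ends just before $p$, and the right wall is an item that begins just after $q$.

**Algorithm 2: Force$(t,u,v)$**

1. If $t_1=0$, insert one key in $(u,v)$, and return it with $i=1$.
2. Insert keys $p<q$ in $(u,v)$. The walls are the entries $u$ and $v$.
3. Insert keys in $(p,q)$ until $[p,q]$ holds $2^kg$ entries. Divide them into $2^k$ gaps.
4. For each place between two consecutive gaps, let $i$ be the type of this place in a $k$-ruler, and let $u',v'$ be the entries around it. Compute $(j,Z)\gets\text{Force}(t^{(i)},u',v')$.
   - If $t^{(i)}_j=t_j$, **exit** with $(j,Z)$.
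   - Otherwise, $Z$ becomes the piece of this place. Any other entries in $(u',v')$ join the adjacent gaps.
5. Trim the enlarged gaps. Now $[p,q]$ is a $k$-ruler.
6. If a node $Z\subseteq[p,q]$ properly contains a piece, **exit** with $(i,Z)$, where the smallest sub-ruler containing $Z$ is an $i$-ruler.
7. Otherwise, the attempt *fails*. Replace one wall by the higher item given by Lemma 5.1. Reset $p$ or $q$ to the entry adjacent to the new wall on its inner side. Delete all entries in $(p,q)$, and go to step 3.

To **exit** with $(i,Z)$, delete every entry in $(u,v)$ that is neither in $Z$ nor adjacent to $Z$, and return $(i,Z)$.

By Fact 2.1, the walls survive steps 3–5 and the deletions in step 7. The pieces already built survive later recursive calls and trimming, and $Z$ survives the exit.

**Theoretical Analysis.** We first justify step 7, and then show that the returned item meets its budget.

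**Lemma 5.1.** *If an attempt fails, some item properly contains one of the walls, contains the adjacent endpoint $p$ or $q$, and is disjoint from the central piece of the ruler.*

*Proof.* Let $X$ be the central piece and $P$ its parent. Since the attempt fails, $P$ extends beyond $[p,q]$. By symmetry, assume that it contains the last entry $y$ of the left wall. Let $Y$ be the lowest common ancestor of $y$ and $p$. Then $Y$ is $P$ or a descendant of $P$, and it properly contains the left wall. It remains to show that $Y$ is disjoint from $X$.

Otherwise, $Y$ is a proper ancestor of $X$, so $Y=P$. One child of $P$ then ends at $y$, and another child is $X$. The children between them partition the left $(k-1)$-ruler. None of these properly contains a piece, because the attempt fails. None lies strictly inside a piece, because these pieces are descendants of $P$. So each is a piece or lies in a gap.

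By Fact 2.2, there are at least $2^{k-1}(a-1)+2^{k-1}-1\ge b-1$ such children. Then $P$ has at least $b+1$ children, a contradiction. ∎

**Lemma 5.2.** *If $\text{Force}(t,u,v)$ returns $(i,Z)$, then $Z$ is an $(i,t_i)$-item, and $(u,v)$ contains at most two other entries. Each failure increases the height of a wall, and leaves at most $r_{k-1}(h_k)$ additional entries in $(u,v)\setminus[p,q]$.*

*Proof.* We use induction on the sum of $t$. Step 1 returns a $(1,0)$-item, and an exit in step 4 is correct by induction. If step 4 does not exit at a place of type $i$, then $j\le i$ and $t^{(i)}_j=t_i-1$. So every piece of type $i$ is an $(i,t_i-1)$-item. Since $t$ is nondecreasing, every $i$-ruler inside $[p,q]$ has at most $r_i(s)$ entries, for any $s\ge t_i-1$.

Consider an exit in step 6. The node $Z$ lies in an $i$-ruler but in neither of its halves, so it meets the central piece of that ruler. Since $Z$ properly contains some piece, it lies inside none. Hence it properly contains this central piece, and its height is at least $t_i$. Its weight is at most
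$$w_i(t_i-1)+2r_{i-1}(t_i-1)=w_i(t_i).$$
Every exit keeps at most two entries besides $Z$.

The claims about failures follow from Lemma 5.1, since the entries that leave $[p,q]$ without being deleted lie in one $(k-1)$-ruler. ∎

### 5.3 Lower Bounds

Equal targets give the bound that matches Theorem 4.2 when $c$ is a power of two.

**Theorem 5.3.** *Let $\kappa=2+\lceil\log c\rceil$ and $n\ge68^\kappa a$. Against any sibling-free scheme that starts empty, an adversary that sees the tree can force height at least $\kappa(n/a)^{1/\kappa}/34$, while the tree never holds more than $n$ entries.*

*Proof.* Set all targets to an integer $h$, chosen below. Insert $u<v$ and run $\text{Force}((h,\dots,h),u,v)$, stopping as soon as the tree has height at least $h$. Until then, each call completes fewer than $2h$ failures, so the recursion is finite. If the top call returns, its item has height at least $h$. Height $h$ is therefore reached, and it remains to bound the number of entries.

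We claim that $r_i(s)\le a2^i\binom{s+i+1}{i}$. This holds for $i=0$, and by induction
$$r_i(s)\le1+2\sum_{s'=0}^{s}r_{i-1}(s')\le1+a2^i\sum_{s'=0}^{s}\binom{s'+i}{i-1}=1+a2^i\left(\binom{s+i+1}{i}-1\right).$$

Let $Q=a2^k\binom{h+k+1}{k}$. Charge each entry, other than the initial two, to the innermost active call whose interval $(u,v)$ contains it. Outside $[p,q]$, a call is charged only for entries left by failures. By Lemma 5.2, their number is at most
$$2h\,r_{k-1}(h)\le a2^k\,h\binom{h+k}{k-1}\le kQ.$$
Inside $[p,q]$, it is charged for a partial ruler, at most $2^{k+1}$ untrimmed entries, and possibly one returned item that causes an exit. Each of these contributes at most $Q$.

At most $kh+1$ calls are active. The number of entries is thus at most
$$(kh+2)(k+3)Q\ \le\ k(k+1)(k+3)\,2^ka\binom{h+k+2}{k+1}\ \le\ a\left(\frac{17(h+\kappa+1)}{\kappa}\right)^{\kappa}.$$
The first inequality uses $kh+2\le k(h+k+2)$. The second uses $k(k+1)(k+3)2^k\le6^\kappa$, the bound $\binom N\kappa\le(eN/\kappa)^\kappa$, and $6e<17$.

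Let $x=(n/a)^{1/\kappa}\ge68$, and choose $h=\lfloor\kappa x/17\rfloor-\kappa-1$. The tree then holds at most $n$ entries, and $h\ge\kappa x/17-2\kappa\ge\kappa x/34$. ∎

The attack is long, and for $c\ge3$ this is unavoidable. By Theorem 3.2, the number of insertions needed to force height $h$ can be exponential in $h$.

Rapidly increasing targets show that the capacity in Theorem 4.2 cannot be replaced by the current size.

**Theorem 5.4.** *For any fixed $2\le a\le b$ and any function $f(n)=o(n)$, no sibling-free scheme guarantees height at most $f(n)$ whenever it holds $n$ entries.*

*Proof.* Suppose that some scheme does. We may assume that $f$ is nondecreasing. Let $h_0=1$, and choose the targets in order. The number $D_i=r_{i-1}(h_{i-1})$ depends only on $h_1,\dots,h_{i-1}$, and it bounds $r_{i-1}(s)$ for all $s$. Since $f(n)=o(n)$, we can choose $h_i\ge h_{i-1}$ with
$$f(5+2D_ih_i)<h_i.$$

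Starting from an empty tree, insert $u<v$ and run $\text{Force}((h_1,\dots,h_k),u,v)$. Consider a call that begins when the tree has $n_0$ entries. After $F$ failures of this call, the tree has height at least $F/2$ and at most $n_0+2+FD_k$ entries. The guarantee therefore bounds $F$. By induction on the sum of $t$, every call returns.

The top call returns an $(i,h_i)$-item for some $i$. The tree then has height at least $h_i$ and at most $w_i(h_i)+4\le5+2D_ih_i$ entries, contradicting the choice of $h_i$. ∎

## 6 Related Work

**Deletion Without Rebalancing.** The closest earlier work is by Sen and Tarjan [12], who gave the worst-case analysis of removing only empty nodes. Johnson and Shasha [10] had studied that rule on random inputs, and Sen, Tarjan, and Kim [13] treat binary trees. These papers analyze particular rules. The bounds in [12, 13] depend on the number of insertions, and periodic rebuilding is used to make them depend on the current size. Theorem 5.4 shows that some such off-path work is necessary in our model. Section 3.2 takes its virtual tree and split-counting argument from [12], and adds the occupancy guarantee. We know of no earlier height lower bound for all schemes confined to the search path.

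**Parallel B⁺-trees.** Handling underflow by reinsertion appears in R-trees [9] and in PALM [14], before the PaB-tree [11]. Goodrich et al. [8] instead build parallel set operations from multiway joins. The B-trees among these designs modify nodes beyond the search paths, so our results do not conflict with their bounds.

**Restructuring the Search Path.** Splay trees [15] and the algorithms studied by Chalermsook et al. [4] rearrange only the access path, and aim at amortized cost rather than height. Brodal [3] studies a different locality restriction, for insertions without balance information.

**Techniques.** The ruler sequence is the standard unique-maximum coloring of a path, familiar from conflict-free coloring [6]. The recursion of Force on a vector of targets follows the Erdős–Szekeres proof of Ramsey's theorem [5]. Bounds of the form $\kappa n^{1/\kappa}$, obtained from binomial coefficients, also arise in the dynamization schemes of Bentley and Saxe [2]. Closing a list once it is large enough is the usual bottom-up tree clustering, as in Frederickson [7].

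## 7 Conclusion

We determined what it costs to confine B⁺-tree repairs to the search path. With node sizes from $B$ to $4B$, the optimal height is $\Theta(\log(m/B))$ in terms of the number of insertions, and $\Theta((n/B)^{1/4})$ in terms of a known capacity. No sublinear bound holds in terms of the current size. An access to a neighbor can be postponed, as in the PaB-tree, but it cannot be eliminated without losing occupancy or height. Two questions remain open: the exact exponent when $b/a$ is not a power of two, and whether randomization helps against an adversary that cannot see the tree.
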